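# A short complexity proof for determinant maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Vandenberghe, Boyd, and Wu analyzed an interior-point method for maximizing a determinant subject to linear matrix inequalities, assuming strict primal and dual feasibility and linearly independent coefficient matrices. Their main theorem bounds the cost of centering by Newton's method. For barrier parameter $t\ge1$ and tolerance $\delta\le1/2$, the bound is $11\Delta+\log_2\log_2(1/\delta)$ iterations, where $\Delta$ is the initial error in the barrier objective.

We prove this theorem, with the same constants, by making three substitutions in one formula for the gradient. The argument uses no self-concordance, least-squares problem, dual estimate, or comparison of Hessians. The bound has to be rounded up to a positive integer if the iteration that passes the stopping test is counted. We then deduce the $O(\sqrt n\log(\epsilon^{(0)}/\epsilon))$ bound for path-following from a central point, and show that it also holds for incomplete centering with a small enough tolerance, independent of the dimensions.

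## 1 Introduction

This paper concerns the *maxdet-problem*

$$
\begin{array}{ll}
\text{minimize} & f(x)=c^Tx-\log\det G(x)\\
\text{subject to} & G(x)>0,\quad F(x)\ge0,
\end{array}\tag{1}
$$

in the variable $x\in\mathbf R^m$. Here $G(x)=G_0+\sum_i x_iG_i$ and $F(x)=F_0+\sum_i x_iF_i$ have symmetric coefficients of orders $l$ and $n$, and the inequalities refer to the positive semidefinite order.

Vandenberghe, Boyd, and Wu [VBW96] solve (1) by following the central path. They show that $O(\sqrt n)$ Newton iterations reduce the duality gap by a fixed factor, whatever the values of $l$ and $m$. The work lies in their Theorem 3, a global bound on the number of iterations of Newton's method. Our purpose is to give a shorter proof of that theorem, starting from the first two derivatives of $\log\det$.

In §2 we state the algorithm and the theorem, and in §3 we prove it. In §4 we derive the complexity of the path-following methods. That section also treats incomplete centering, which the complexity analysis of [VBW96] leaves aside.

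### Earlier proofs and references

Bounds of this type rest on three estimates involving the Newton decrement $\lambda$. A full step roughly squares a small decrement, a small decrement implies a small error, and a line search gains at least $\lambda-\log(1+\lambda)$. None of these estimates is new, and there are two established ways to obtain them.

The first is the theory of self-concordant functions of Nesterov and Nemirovsky [NN94]; see also Nesterov [Nes18, Chapter 5] and Dvurechensky and Nesterov [DN24, §2]. A bound on third derivatives is integrated to compare Hessians at different points. This gives $\lambda^+\le(\lambda/(1-\lambda))^2$ for the decrement after a full step, which guarantees no progress at the threshold $\lambda=1/2$ used in [VBW96]. Hildebrand [Hil20, §2] shows that the exact worst case in one dimension is $4-\lambda^2-4\sqrt{1-\lambda^2}$. The inequality $\lambda^+\le\lambda^2$ therefore does not follow from self-concordance alone.

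The second way is specific to logarithmic barriers, and does give $\lambda^+\le\lambda^2$. One identifies $\lambda$ with the residual of a least-squares problem in the dual variables, and inserts the old dual solution in the problem at the new point. This is the argument of Roos and Vial [RV92] for linear programming. For semidefinite programming, see He, de Klerk, Roos, and Terlaky [HKRT97], Anstreicher and Fampa [AF98], and de Klerk [dK02]. Axiotis, Mądry, and Vladu [AMV20, §3.4] give a version for weighted linear inequalities that tracks the residual gradient. It is the closest precedent we know for our proof of Theorem 2.

The proof in [VBW96] is of the second kind, with a Hessian comparison taken from Nesterov and Todd [NT97]. It uses a separate construction for each estimate. We replace each construction by a choice of the vectors $u$ and $y$ in formula (7) below. In the table, $v$ is the Newton direction and $x^\star$ the minimizer.

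| Estimate | Construction in [VBW96, Appendices A, B] | Substitution in (7) |
|---|---|---|
| Squaring of $\lambda$ | Two least-squares problems and their common optimality system | $u=v$, $y=$ next Newton direction |
| Final error | Dual of the centering problem, a feasible point for it, and a series bound on the gap | $u=y=x^\star-x$ |
| Line search | Hessian comparison by simultaneous diagonalization, integrated twice | $u=y=hv$ |

The cancellation that produces the square is the same as in the least-squares proofs. The step length $1/(1+\lambda)$, and the idea of bounding the distance to $x^\star$ in terms of $\lambda$, come from [NN94, Nes18]. Our contribution is to obtain all three estimates directly from one formula, and to count the iterations without losing an additive constant.

## 2 Newton's method

We call $x$ *strictly feasible* if $G(x)>0$ and $F(x)>0$. Symmetric matrices $W$, $Z$ are *strictly dual feasible* if

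$$
W>0,\qquad Z>0,\qquad \mathbf{Tr}\,G_iW+\mathbf{Tr}\,F_iZ=c_i,\quad i=1,\ldots,m.\tag{2}
$$

As in [VBW96], we assume throughout that such $x$, $W$, $Z$ exist, and that the matrices $A_i=\mathbf{diag}(G_i,F_i)$, $i=1,\ldots,m$, are linearly independent. For $t\ge1$, the function

$$
\varphi(t,x)=tf(x)-\log\det F(x)
$$

is then strictly convex on the strictly feasible set and has a minimizer $x^\star(t)$. (The routine check that its sublevel sets are compact is in §4.1.)

In this section and the next, $t$ is fixed and omitted from the notation. The *Newton direction* and *Newton decrement* at $x$ are

$$
v=-\nabla^2\varphi(x)^{-1}\nabla\varphi(x),\qquad
\lambda(x)=\left(v^T\nabla^2\varphi(x)v\right)^{1/2}=\left(-\nabla\varphi(x)^Tv\right)^{1/2}.
$$

> **Newton algorithm** [VBW96, §5]
>
> **given** strictly feasible $x=x^{(0)}$, and $0<\delta\le1/2$
>
> **repeat**
> 1. Find $v$ and $\lambda=\lambda(x)$.
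> 2. If $\lambda>1/2$, let $h$ minimize $\varphi(x+hv)$. Otherwise let $h=1$.
> 3. $x:=x+hv$.
>
> **until** $\lambda\le\delta$

Let $x^{(0)},x^{(1)},\ldots$ be the iterates, and let $N$ be the first index with $\lambda(x^{(N)})\le\delta$. We write

$$
\Delta=\varphi(x^{(0)})-\varphi(x^\star),\qquad L(s)=\log_2\log_2(1/s),\qquad \omega(s)=s-\log(1+s).
$$

**Theorem 1** *Under the assumptions above, with $t\ge1$ and $0<\delta\le1/2$, either $N=0$ or*

$$
N<11\Delta+\log_2\log_2(1/\delta).\tag{3}
$$

*Both $x^{(N)}$ and the returned point $x^{(N+1)}$ satisfy $\varphi(x)-\varphi(x^\star)\le\delta$.*

This is Theorem 3 of [VBW96], with the counting convention made explicit. The loop is executed $N+1$ times, the last time to detect that $\lambda\le\delta$. Since (3) is strict,

$$
N+1\le\max\{1,\lceil11\Delta+L(\delta)\rceil\}.\tag{4}
$$

### Example: counting the last iteration

The rounding in (4) is not mentioned in [VBW96], but it cannot be omitted. Take $m=l=n=1$, $t=c=1$, $G(x)=x$, and $F(x)=1$. Then $\varphi(x)=x-\log x$ and $\lambda(x)=|1-x|$, and a full step replaces $1-x$ by $(1-x)^2$.

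Starting at $x^{(0)}=3/2$, we have $\lambda(x^{(k)})=2^{-2^k}$ and $11\Delta=11\omega(1/2)=1.0398\ldots$. If $\delta$ is slightly smaller than $2^{-2^k}$, then $N=k+1$, and the right-hand side of (3) is below $k+1.04$. So (3) is tight to within $0.04$, and would be false with $N+1$ in place of $N$.

## 3 Complexity of Newton's method

### A formula for the gradient

For symmetric block diagonal matrices with blocks of orders $l$ and $n$, define

$$
\langle X,Y\rangle=t\,\mathbf{Tr}\,X_1Y_1+\mathbf{Tr}\,X_2Y_2,\qquad \|X\|=\langle X,X\rangle^{1/2}.
$$

If $U$ has eigenvalues $\sigma_i$ and norm $r$, then $r^2=\sum_i w_i\sigma_i^2$ with weights $w_i\in\{t,1\}$. Since $t\ge1$, every $|\sigma_i|$ is at most $r$. Hence $\|U^2\|\le r^2$, and $I+U>0$ if $r<1$. For the same reason,

$$
\frac{r^2}{1+r}\ \le\ \langle U(I+U)^{-1},U\rangle=\sum_i\frac{w_i\sigma_i^2}{1+\sigma_i}\ \le\ \frac{r^2}{1-r},\tag{5}
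$$

where the lower bound holds if $I+U>0$ and the upper bound if $r<1$.

Fix a strictly feasible $x$, with Newton direction $v$ and decrement $\lambda$, and let $A(\cdot)=\mathbf{diag}(G(\cdot),F(\cdot))$. Replacing $A(\cdot)$ by $A(x)^{-1/2}A(\cdot)A(x)^{-1/2}$ changes $\varphi$ by a constant, so we may assume $A(x)=I$.

For vectors $u$, $v$, $y$, we write $U=\sum_i u_iA_i$, and similarly $V$, $Y$. Thus $A(x+u)=I+U$. When this matrix is positive definite, differentiation gives

$$
\begin{aligned}
\nabla\varphi(x+u)^Ty&=tc^Ty-\langle(I+U)^{-1},Y\rangle,\\
y^T\nabla^2\varphi(x+u)y&=\|(I+U)^{-1/2}Y(I+U)^{-1/2}\|^2.
\end{aligned}
$$

Setting $u=0$, we see that $\lambda=\|V\|$, and that the Newton equation is $\nabla\varphi(x)^Ty=-\langle V,Y\rangle$, that is,

$$
tc^Ty=\langle I-V,Y\rangle\quad\text{for all }y.\tag{6}
$$

We use (6) to eliminate $c$ from the gradient. Since $I-(I+U)^{-1}=U(I+U)^{-1}$,

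$$
\boxed{\ \nabla\varphi(x+u)^Ty=\langle U(I+U)^{-1}-V,\ Y\rangle\ }\tag{7}
$$

for every strictly feasible $x+u$ and every $y$.

### Region of quadratic convergence

**Theorem 2** *If $\lambda<1$, then $x+v$ is strictly feasible and $\lambda(x+v)\le\lambda^2$.*

**Proof.** We have $I+V>0$ because $\|V\|<1$. Let $y$ and $\lambda^+$ be the Newton direction and decrement at $x+v$. By (7) with $u=v$, and the Cauchy–Schwarz inequality,

$$
(\lambda^+)^2=\langle V^2(I+V)^{-1},Y\rangle
=\langle V^2,(I+V)^{-1/2}Y(I+V)^{-1/2}\rangle
\le\|V^2\|\,\lambda^+\le\lambda^2\lambda^+.\qquad\square
$$

**Theorem 3** *If $\lambda\le1/2$, then $\varphi(x)-\varphi(x^\star)\le\lambda$.*

**Proof.** Take $u=y=x^\star-x$, and let $r=\|U\|$. The left-hand side of (7) vanishes, so (5) gives $r^2/(1+r)\le\langle V,U\rangle\le\lambda r$. Since $\lambda\le1/2$, this forces $r\le1$. By convexity,

$$
\varphi(x)-\varphi(x^\star)\le-\nabla\varphi(x)^Tu=\langle V,U\rangle\le\lambda r\le\lambda.\qquad\square
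$$

### Progress of the line search

**Theorem 4** *The point $x+v/(1+\lambda)$ is strictly feasible, and $\varphi(x+v/(1+\lambda))\le\varphi(x)-\omega(\lambda)$.*

**Proof.** For $0<h\le1/(1+\lambda)$ we have $\|hV\|<1$, so $x+hv$ is strictly feasible. Take $u=y=hv$ in (7), apply (5), and divide by $h$:

$$
\frac{d}{dh}\varphi(x+hv)\le\frac{h\lambda^2}{1-h\lambda}-\lambda^2=\frac{\lambda}{1-h\lambda}-\lambda(1+\lambda).
$$

The integral of the right-hand side from $0$ to $1/(1+\lambda)$ is $\log(1+\lambda)-\lambda$. $\square$

### Proof of Theorem 1

By Theorem 4, an iteration with $\lambda>1/2$ lowers $\varphi$ by at least $\omega(1/2)>1/11$. So there is a first index $j$ with $\mu=\lambda(x^{(j)})\le1/2$. Theorem 4 also shows that $\varphi(x^{(j)})-\varphi(x^\star)\ge\omega(\mu)$. Therefore

$$
j+11\omega(\mu)\le11\Delta,\quad\text{with strict inequality if }j\ge1.\tag{8}
$$

By Theorem 2, all later steps are full steps, and $\lambda(x^{(j+i)})\le\mu^{2^i}$. Hence $N=j+k$ for some finite $k\ge0$. The decrements at $x^{(N)}$ and $x^{(N+1)}$ are at most $\delta$, so Theorem 3 gives the stated accuracy.

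If $k=0$, the bound on $N$ follows from (8). If $k\ge1$, then $\delta<\lambda(x^{(N-1)})\le\mu^{2^{k-1}}$, and taking logarithms twice gives

$$
k<L(\delta)+1-L(\mu).
$$

In view of (8), it remains to check that $11\omega(\mu)+L(\mu)\ge1$ for $0<\mu\le1/2$. This holds at $\mu=1/2$, and the left-hand side is decreasing: since $\mu\log(1/\mu)\le1/e$, its derivative is

$$
\frac{11\mu}{1+\mu}-\frac1{\mu\log(1/\mu)\log2}\le\frac{11}3-\frac e{\log2}<0.\qquad\square
$$

The same proof applies to any approximate line search that gains at least $\omega(\lambda)$, for example the explicit step $h=1/(1+\lambda)$.

## 4 Path-following algorithms

We now deduce the overall complexity bound. The calculation in §4.1 is that of [VBW96, §§3–5], and is included for completeness.

### 4.1 The duality gap

For a $p\times p$ matrix $S$ with positive eigenvalues $s_i$, let

$$
K(S)=\mathbf{Tr}\,S-\log\det S-p=\sum_i\omega(s_i-1)\ge0.
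$$

The dual objective is $d(W,Z)=\log\det W-\mathbf{Tr}\,G_0W-\mathbf{Tr}\,F_0Z+l$. Let $x$ be feasible and $W$, $Z$ strictly dual feasible. Substituting (2) for $c$ gives

$$
f(x)-d(W,Z)=K(G(x)W)+\mathbf{Tr}\,F(x)Z\ge0.\tag{9}
$$

Thus $d(W,Z)$ is a lower bound on the optimal value of (1), and the *duality gap* (9) bounds the error at $x$.

For strictly feasible $x$, define

$$
\begin{aligned}
\psi(t,x,W,Z)&=\varphi(t,x)-t\,d(W,Z)-\log\det Z-n(1+\log t)\\
&=tK(G(x)W)+K(tF(x)Z).
\end{aligned}\tag{10}
$$

This is the function $\psi_{\rm ub}$ of [VBW96]. It is nonnegative, and differs from $\varphi$ by a term independent of $x$.

An upper bound on $\varphi(t,x)$ therefore confines the eigenvalues of $G(x)W$ and $F(x)Z$ to a compact subset of $(0,\infty)$. As the $A_i$ are independent, the sublevel sets of $\varphi(t,\cdot)$ are compact, and $x^\star(t)$ exists. Since $\psi\ge0$ at $x^\star(t)$, we also have

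$$
\varphi(t,x)-\varphi(t,x^\star(t))\le\psi(t,x,W,Z).\tag{11}
$$

### 4.2 Dual update

With the last Newton step, from $x$ to $x^+=x+v$, we associate the matrices

$$
W=G(x)^{-1}G(x-v)G(x)^{-1},\qquad Z=\frac1tF(x)^{-1}F(x-v)F(x)^{-1},\tag{12}
$$

as in [VBW96, Appendix A]. We pair them with $x^+$ rather than with $x$, a device familiar from linear programming (see Roos, Terlaky, and Vial [RTV97]).

**Theorem 5** *If $t\ge1$ and $\lambda(x)\le\delta\le1/2$, the matrices (12) are strictly dual feasible, and*

$$
\psi(t,x^+,W,Z)\le\delta^4,\qquad t\,\mathbf{Tr}\,F(x^+)Z\le n.\tag{13}
$$

**Proof.** The normalization of §3 leaves the traces in (2) and the eigenvalues of $G(x^+)W$ and $F(x^+)Z$ unchanged. After it, $\mathbf{diag}(W,tZ)=I-V>0$, so (6) says that $W$, $Z$ satisfy (2). Moreover,

$$
\mathbf{diag}\left(G(x^+)W,\ tF(x^+)Z\right)=(I+V)(I-V)=I-V^2.
$$

This gives the trace inequality. Let $\sigma_i$ be the eigenvalues of $V$. Since $\omega(-s)\le s^2$ for $0\le s\le1/2$,

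$$
\psi(t,x^+,W,Z)=\sum_i w_i\,\omega(-\sigma_i^2)\le\|V^2\|^2\le\delta^4.\qquad\square
$$

At $x=x^\star(t)$ we have $v=0$. The resulting *central triple* $(x,W,Z)$ has $\psi=0$ and duality gap $n/t$.

### 4.3 Total number of Newton iterations

> **Path-following algorithm**
>
> **given** $\gamma>0$, $t\ge1$, the central triple $(x,W,Z)$ at $t$, and $0<\epsilon<\epsilon^{(0)}=n/t$
>
> **repeat**
> 1. Let $\bar t$ be the largest solution $s$ of $\psi(s,x,W,Z)=\gamma$.
> 2. Choose $t^+\ge\bar t$ and strictly feasible $\widehat x$, $\widehat W$, $\widehat Z$ with $\psi(t^+,\widehat x,\widehat W,\widehat Z)\le\gamma$.
> 3. Apply the Newton algorithm to $\varphi(t^+,\cdot)$, starting at $\widehat x$.
> 4. Set $t:=t^+$ and update $(x,W,Z)$.
>
> **until** $n/t\le\epsilon$

The fixed-reduction method of [VBW96, §6.2] uses $t^+=\bar t$ and the current triple in Step 2. The long-step method of [VBW96, §6.3] begins with that choice and increases $t^+$ by moving the triple. The outline covers both.

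There are two versions of Step 4. With *exact centering*, the idealization made in [VBW96], the new triple is the central one. With *incomplete centering*, it consists of the point returned by the Newton algorithm and the matrices (12).

**Theorem 6** *Let $g=\sqrt{2\gamma}$ and $0<\delta\le1/2$. With exact centering, the total number of Newton iterations, including those that pass the stopping test, is at most*

$$
\left\lceil11\gamma+\log_2\log_2(1/\delta)\right\rceil
\left\lceil\sqrt n\,\frac{\log(\epsilon^{(0)}/\epsilon)}{\log(1+\sqrt{2\gamma})}\right\rceil,\tag{14}
$$

*and the final duality gap is at most $\epsilon$. With incomplete centering, the same iteration bound holds provided $3\delta^4(1+g)^2\le g^3$, and the final gap is at most $(1+\delta^4/n)\epsilon$.*

For $\delta=2^{-32}$, (14) is the bound (56) of [VBW96]. The condition on $\delta$ holds for every $\delta\le1/2$ if $\gamma\ge1/2$.

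**Proof.** By (11) and (4), the first factor in (14) bounds the cost of each execution of Step 3. For the second factor, it suffices to show that $\bar t\ge\beta t$, where $\beta=e^{a/\sqrt n}$ and $a=\log(1+g)$.

By Theorem 5, the current triple satisfies $t\,\mathbf{Tr}\,F(x)Z\le n$ and $\psi(t,x,W,Z)\le\eta$, where $\eta=0$ for exact centering and $\eta=\delta^4$ otherwise. For $S=tF(x)Z$ we have

$$
K(\beta S)=K(S)+(\beta-1)\mathbf{Tr}\,S-n\log\beta\le K(S)+n(\beta-1-\log\beta).
$$

The exponential series gives $n(\beta-1-\log\beta)\le e^a-1-a=\omega(g)$. Since $1\le\beta\le1+g$, it follows from (10) that

$$
\psi(\beta t,x,W,Z)\le(1+g)\eta+\omega(g)\le\frac{g^3}{3(1+g)}+\omega(g)\le\frac{g^2}2=\gamma.
$$

The last inequality holds because $g^2/2-\omega(g)=\int_0^g s^2/(1+s)\,ds$. As $\psi(s,x,W,Z)\to\infty$ when $s\to\infty$, the root $\bar t$ exists and is at least $\beta t$.

Finally, by (9) and (10), the duality gap of the last triple is at most $(n+\eta)/t$, and $n/t\le\epsilon$. $\square$

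## 5 Conclusion

The gradient of a log-determinant barrier is a rational function, and the Newton equation eliminates the linear cost from it. The resulting formula (7) yields the quadratic convergence, the final accuracy, and the progress of the line search in a few lines each. These estimates prove the centering theorem of [VBW96] with its original constants. The $O(\sqrt n\log(\epsilon^{(0)}/\epsilon))$ bound follows for exact centering and, under the tolerance condition of Theorem 6, for incomplete centering.
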